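\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{\textbf{An invariance principle for small deviations\\ in general norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the small ball probabilities of $X=\sum\xi_ix_i$ with those of its Gaussian version $G$, on an exponential scale $p\to\infty$. The $x_i$ form a triangular array in arbitrary normed spaces, and the $\xi_i$ are i.i.d.\ with mean zero and variance one. We assume that the small deviation function of $G$ obeys a polynomial bound, and that any $O(p)$ of its summands are negligible. Then, up to a factor $e^{o(p)}$, no ball is more likely for $X$ than the centered ball of the same radius is for $G$. If $\xi_1$ has a moment of order above the exponent in the polynomial bound, some ball attains this estimate. With more than two moments and a vector balancing condition in addition, the centered ball attains it. Exact Gaussian small ball constants thus carry over to non-Gaussian and discrete models. In particular, under an explicit moment condition, we extend Mogulskii's theorem to fractional sums of every Hurst index $H\in(0,1)$, in the supremum and H\"older norms, for all radii that tend to infinity and are small on the scale of the central limit theorem.
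\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview and motivation}

The small deviations of Gaussian measures are the subject of a general theory. Their rates are tied to metric entropy \cite{KL,LL99}, and Mourtada \cite{Mou} has recently characterized them up to universal constants. The exact logarithmic constant is known to exist for many processes and norms \cite{LL98,LS}. See \cite{LiShao} for a survey.

For sums of non-Gaussian variables, the model result is due to Mogulskii \cite{Mog}, after Chung \cite{Chung}. If the $\xi_i$ are i.i.d.\ with mean zero and variance one, then
\begin{equation}\label{eq:mog}
\log\Pro\Big(\max_{k\le n}|\xi_1+\dots+\xi_k|\le f_n\Big)\sim-\frac{\pi^2}{8}\,\frac{n}{f_n^2},\qquad 1\ll f_n\ll\sqrt n .
\end{equation}
The constant is that of Brownian motion, although the event can be far too rare for the central limit theorem to apply. The proof cuts time into blocks and uses the Markov property. Strong approximation \cite{KMT} is more flexible, but even with exponential moments its error probability $e^{-cf_n}$ is small enough only for $f_n\gg n^{1/3}$.

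Azmoodeh and Viitasaari \cite{AV} asked for a principle that is not tied to one process or one norm. They bounded small ball probabilities from above through the concentration of a finite vector of increments, and treated independent sums, fractional processes and dependent drifts in this way. Their method does not give constants. We show that concentration of measure, combined with a smoothed form of Lindeberg's method, proves a general theorem of the type \eqref{eq:mog}.

\subsection{Main results and advantages}

Let $X=\sum\xi_ix_i$ and $G=\sum g_ix_i$, where the $\xi_i$ are as above and the $g_i$ are standard normal. The vectors $x_i$, the radius $\epsilon$ and a speed $p\to\infty$ depend on a parameter $n$. We make two assumptions, both about $G$ only.
\begin{itemize}
\item[(R)] The function $-\log\Pro(\|G\|\le t\epsilon)$ is at most $C_0p\,(t^{-\alpha}+t^{-\beta})$, where $0<\beta\le\alpha$.
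\item[(L)] For any $O(p)$ of the summands, the same function is $o(p)$ at each fixed $t$.
\end{itemize}
If $\E|\xi_1|^q<\infty$ for some $q>\alpha$, we prove that
\begin{equation}\label{eq:intro}
\log\sup_y\Pro(\|X-y\|\le\epsilon)=\log\Pro(\|G\|\le\epsilon)+o(p).
\end{equation}
The upper bound needs only a finite variance. If $q>2$ and the $x_i$ can be balanced well by signs, then \eqref{eq:intro} holds with $y=0$ in place of the supremum.

The result has three advantages. First, it preserves the Gaussian constant, even when the value of that constant is unknown. Second, it requires no density, symmetry, stationarity or Markov structure, and the norm enters only through the stated hypotheses. Third, (L) is necessary in the sense of Remark \ref{rmk:sharp}, and the moment threshold $\alpha$ cannot be lowered in general.

For comparison, Aurzada and Lifshits \cite{AL} extended \eqref{eq:mog} to correlated sums in the Gaussian case. Rudelson and Vershynin \cite{RV} bounded small ball probabilities of linear images of independent variables in the Euclidean norm, up to a constant factor per dimension. For weighted sequences in $\ell_r$, where (L) fails, the constant depends on the law of $\xi_1$ \cite{Au}. We know of no earlier result of the form \eqref{eq:intro} for general norms.

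The proof of \eqref{eq:intro} reduces the problem to slightly more than $p$ dimensions. There we add a noise which does not affect small deviations, but which makes the densities in the two models agree \emph{everywhere} up to a factor $e^{o(p)}$. To move the center to the origin, we average over centers and round the result back to the support of $\xi$.

\subsection{Plan}

Section \ref{sec:main} contains the general theorems and their proofs. Section \ref{sec:ex} treats random walks, fractional sums and multiparameter sums. Section \ref{sec:drift} applies the upper bound to processes with a dependent drift.

\section{Main results: general approach}\label{sec:main}

\subsection{Setting and statements}

For each $n$ we are given vectors $x_1,\dots,x_N$ in a seminormed space $E$ and numbers $\epsilon>0$ and $p\ge1$, with $p\to\infty$. We suppress the index $n$. The vector $\xi=(\xi_i)$ has i.i.d.\ coordinates with mean zero and variance one, and their law does not depend on $n$. The vector $g$ is standard Gaussian in $\R^N$.

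For $a\in\R^N$ and $y\in E$ we write
\[
\|a-y\|=\epsilon^{-1}\Big\|\sum a_ix_i-y\Big\|_E,\qquad K=\{a\in\R^N:\|a\|\le1\}.
\]
The Euclidean norm is $|\cdot|$, its unit ball is $B_2$, and $\dist$ is the Euclidean distance. Products of vectors are coordinatewise, and $a_I$ denotes $a$ with the coordinates outside $I$ set to zero. Put
\[
\phi(t)=-\log\Pro(\|g\|\le t),\qquad \phi_I(t)=-\log\Pro(\|g_I\|\le t).
\]
The precise assumptions are as follows.
\begin{itemize}
\item[(R)] There are constants $C_0$ and $0<\beta\le\alpha$ such that $\phi(t)\le C_0p\,(t^{-\alpha}+t^{-\beta})$ for all $n$ and all $t>0$.
\item[(L)] For all $A,t>0$, we have $\max_{\#I\le Ap}\phi_I(t)=o(p)$.
\end{itemize}

\begin{thm}\label{thm:A}
Assume {\rm(R)} and {\rm(L)}. Then
\[
\log\sup_{y\in E}\Pro(\|\xi-y\|\le1)\le-\phi(1)+o(p).
\]
If $\E|\xi_1|^q<\infty$ for some $q>\alpha$, then equality holds.
\end{thm}

The \emph{balancing constant} of the seminorm is
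\[
b=\max_{a\in[-1,1]^N}\ \min_{\varsigma\in\{-1,1\}^N}\|\varsigma a\|.
\]

\begin{thm}\label{thm:B}
Assume {\rm(R)}, and let $\E|\xi_1|^q<\infty$ for some $q>\max(2,\alpha)$. If $b\to0$ and $Nb^q=o(p)$, then {\rm(L)} holds and
\[
\log\Pro(\|\xi\|\le1)=-\phi(1)+o(p).
\]
\end{thm}

We deduce this from a more flexible statement. Let $\|\cdot\|_*$ be any second seminorm on $\R^N$, with balancing constant $b_*$, and put
\[
\mathcal B(t,t_*)=\{u+a:\ \|u\|\le t,\ \|a\|_*\le t_*\}.
\]

\begin{thm}\label{thm:C}
Assume {\rm(R)} and {\rm(L)}, and let $\E|\xi_1|^q<\infty$ for some $q>\max(2,\alpha)$. If $M\to\infty$ and $NM^{-q}=o(p)$, then
\[
\log\Pro\big(\xi\in\mathcal B(1,3Mb_*)\big)\ge-\phi(1)-o(p).
\]
\end{thm}

\begin{rmk}\label{rmk:sharp}
Conditions (R) and (L) pass to subfamilies of the $x_i$ and to fixed multiples of $\epsilon$. Conversely, suppose that the upper bound of Theorem \ref{thm:A} holds for all subfamilies, all such multiples and all bounded laws. Take a law with $\Pro(\xi_1=0)=1-\theta$. For $\#I\le Ap$ we get $(1-\theta)^{Ap}\le e^{-\phi_I(t)+o(p)}$, and letting $\theta\to0$ gives (L).

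Some additional hypothesis is needed for centered balls. Adjoin one vector of norm $2\epsilon$ in a new $\ell_\infty$-direction. Then (R) and (L) persist, but $\Pro(\|\xi\|\le1)=0$ when $\xi_i=\pm1$.
\end{rmk}

We use the following known facts.
\begin{itemize}
\item[(F1)] Anderson's inequality: among balls of a given radius, the centered one has the largest centered Gaussian measure. Increasing the covariance decreases this measure and increases the mean of every seminorm.
\item[(F2)] The Gaussian correlation inequality \cite{Roy}: symmetric convex sets are nonnegatively correlated under a centered Gaussian measure.
\item[(F3)] For closed $D$, we have $\E\dist(g,D)^2\le-2\log\Pro(g\in D)$ \cite{T96}.
\item[(F4)] For any seminorm with unit ball $K$, and any $\rho,t,u>0$, the ball $\rho B_2$ can be covered by at most $\exp(2u^2\rho^2/t^2)/\Pro(g\in uK)$ translates of $tK$ \cite{KL}.
\item[(F5)] If $\zeta$ has independent coordinates in $[-\Lambda,\Lambda]$ and $D$ is closed and convex, then $\Pro(\zeta\in D)\,\Pro(\dist(\zeta,D)>t)\le e^{-t^2/(16\Lambda^2)}$ \cite{T95}.
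\end{itemize}
By Pr\'ekopa's theorem $\phi$ is convex. Hence (R) gives
\begin{equation}\label{eq:lip}
|\phi(t)-\phi(1)|\le Cp\,|t-1|,\qquad t\ge1/2 .
\end{equation}

\subsection{Reduction of the dimension}

Define the seminorm
\[
F(a)=\inf_{v\in\R^N}\big\{\|a-v\|+p^{-1/2}|v|\big\}.
\]
In this subsection the constants depend only on $C_0,\alpha,\beta$ and the exponent $s$ below. Part (b) of the next lemma is in the spirit of \cite{LL99}. Its proof adapts Pisier's argument for the $K$-convexity estimate \cite{Pi}.

\begin{lem}\label{lem:dim}
Assume {\rm(R)}.
\begin{itemize}
\item[(a)] For $0<\theta\le1$, the set $\{F\le\theta\}$ is covered by at most $\exp(C\theta^cp)$ translates of $3\sqrt\theta K$.
\item[(b)] There are orthogonal projections $P_0\le P_1\le\cdots$, eventually equal to $\Id$, such that $\Tr P_j\le C2^jp$ and $\E F((\Id-P_j)g)\le C(j+1)2^{-j/\alpha}$.
\end{itemize}
\end{lem}

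\begin{proof}
(a) The set lies in $2\theta K+2\theta\sqrt pB_2$. Apply (F4) with $t=\sqrt\theta$ and $u=\theta^{-1/4}$.

(b) Let $t=2^{-j/\alpha}$ and $k=2C_02^jp$, so that $\phi(t)\le k$. Let $\Pi$ be the nearest point map onto $tK$, and put $V(x)=x-\Pi(x)$. Then $\E|V(g)|^2\le2k$ by (F3). The map $V$ is Lipschitz and is the gradient of $\frac12\dist(\cdot,tK)^2$. Its component in the first Wiener chaos is therefore $x\mapsto Qx$ with $Q=\E\nabla V(g)$ symmetric, and $\Tr Q^2\le2k$.

Fix an integer $m\ge1$. By Bernstein's inequality and the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-\frac14,\frac14]$, of total variation at most $4m$, such that $\int h\,d\nu=h'(0)$ for all polynomials $h$ of degree at most $m$. For $l>m$ we have $|\int\rho^l\,d\nu(\rho)|\le2^{-m}$.

The operator $U_\rho h(x)=\E h(\rho x+\sqrt{1-\rho^2}g)$ multiplies the $l$-th chaos by $\rho^l$. Thus
\[
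\int U_\rho\Pi(x)\,d\nu(\rho)=x-Qx-\Upsilon(x),\qquad \E|\Upsilon(g)|^2\le2k\,4^{-m}.
\]
The left side lies in $4mtK$, so $\E F((\Id-Q)g)\le4mt+2^{-m}\sqrt{2k/p}$. Choosing $m$ of order $j+1$ makes this at most $C(j+1)2^{-j/\alpha}$.

At most $8k$ eigenvalues of $Q$ exceed $1/2$ in absolute value. Let $P_j$ project onto the span of the corresponding eigenvectors, taken from all levels $0,\dots,j$. Then $\Id-P_j\le4(\Id-Q)^2$, and (F1) gives the bound. Once $2^jp\ge N$, take $P_j=\Id$.
\end{proof}

The next lemma controls large coefficients. Let $\chi$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

\begin{lem}\label{lem:weights}
Assume {\rm(R)}, and let $s\ge2$ and $s>\alpha$. There is a probability vector $w$ such that $\sum w_i|a_i|^s\le\tau\le1$ implies
\begin{equation}\label{eq:weights}
\min\big\{\Pro(\|ag\|\le C\tau^c),\ \Pro(\|a\chi\|\le C\tau^c)\big\}\ge e^{-C(\tau^cp+1)}.
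\end{equation}
Moreover, $\E\|ag\|\le Cp^C(\sum w_i|a_i|^s)^{1/s}$ for all $a$.
\end{lem}

\begin{proof}
Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. Then $\E F(\Delta_jg)\le C(j+1)2^{-j/\alpha}$. Fix $\alpha'\in(\alpha,s)$ and let $h_j=2^{j/\alpha'}$. The series $\sum(j+1)h_j^{-s}2^j$ converges, so there is a probability vector $w$ with
\[
\sum_j(j+1)h_j^{-s}(\Delta_j)_{ii}\le Cp\,w_i\quad\text{for all }i.
\]
Let $\theta=\tau^{1/(2s)}$ and $D=\operatorname{diag}(a)/\theta$, and let $\lambda_{jk}$ be the singular values of $\Delta_jD$. Jensen's inequality, in an eigenbasis of $\Delta_jD^2\Delta_j$, gives $\sum_k\lambda_{jk}^s\le\Tr(\Delta_j|D|^s)$. Hence
\begin{equation}\label{eq:sing}
\sum_{j,k}(j+1)(\lambda_{jk}/h_j)^s\le C\sqrt\tau\,p .
\end{equation}

Split the singular value decompositions at the levels $h_j$:
\[
Dg=\sum_jA_jg+\sum_{\lambda_{jk}>h_j}\lambda_{jk}\langle v_{jk},g\rangle u_{jk}.
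\]
Here $A_jA_j^*\le h_j^2\Delta_j$, the $v_{jk}$ are unit vectors, and the $u_{jk}$ are orthonormal. By (F1), $\E F(\sum A_jg)\le\sum h_j\E F(\Delta_jg)\le C$.

By \eqref{eq:sing}, the second sum has at most $Cp$ terms. Require $|\lambda_{jk}\langle v_{jk},g\rangle|\le1$ for each of them. Then that sum has Euclidean norm at most $C\sqrt p$. Each requirement has probability at least
\[
c/\lambda_{jk}\ge\exp\big(-C(j+1)(\lambda_{jk}/h_j)^s\big).
\]
Markov's inequality, (F2) and \eqref{eq:sing} give $\Pro(F(ag)\le C\theta)\ge\frac12e^{-C\sqrt\tau p}$. Lemma \ref{lem:dim}(a) and (F1) now yield the Gaussian part of \eqref{eq:weights}.

Let $U$ be uniform on $[-1,1]^N$. Then $\Pro(\|aU\|\le t)\ge\Pro(\|ag\|\le t)$. To see this, replace one coordinate at a time. The probability is an even log-concave function of that coordinate, and $|U_i|$ is stochastically smaller than $|g_i|$.

In law, $U=(\varsigma+U')/2$, with independent random signs $\varsigma$ and an independent copy $U'$ of $U$. Also $\chi=(\varsigma-\varsigma')/2$ for an independent copy $\varsigma'$ of $\varsigma$. Fixing a favorable value of $U'$ gives $\Pro(\|a\chi\|\le2t)\ge\Pro(\|ag\|\le t)^2$. This proves \eqref{eq:weights}.

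Finally, take $\tau=p^{-1/c}$. Then $\Pro(\|ag\|\le C)\ge e^{-2C}$. This bounds the variance of every linear functional dominated by the seminorm, and (F3) gives $\E\|ag\|\le C'$. The last claim follows by homogeneity.
\end{proof}

\subsection{Lindeberg's method and concentration of measures}

A random vector $\zeta$ with independent centered coordinates is called \emph{$\Lambda$-tame} in either of two cases:
\begin{itemize}
\item $|\zeta_i|\le\Lambda$ for all $i$;
\item $\zeta=\sigma g$, where the $\sigma_i\in[0,\Lambda]$ are independent of each other and of $g$.
\end{itemize}

\begin{lem}\label{lem:lind}
Let $v_i$ be finitely many nonzero vectors in a Euclidean space, with $\max|v_i|$ small enough in terms of $\Lambda$. Put $\lambda_i=|v_i|^{-1/4}$ and
\[
W_0=g'+\sum_ik_i\,v_i/|v_i|,
\]
where $g'$ is standard Gaussian, $\Pro(k_i=k)$ is proportional to $e^{-\lambda_i|k|}$ on $\mathbb Z$, and all these variables are independent. Then the density $\varrho$ of $W_0$ satisfies
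\begin{equation}\label{eq:der}
|\partial_{v_i}^m\varrho|\le C|v_i|^{3m/4}\varrho,\qquad m=1,2,3.
\end{equation}
If $\zeta,\zeta'$ are $\Lambda$-tame, independent of $W_0$, and have the same variances, then the densities of $\sum\zeta_iv_i+W_0$ and $\sum\zeta_i'v_i+W_0$ differ everywhere by a factor of at most $\exp(C_\Lambda\sum|v_i|^{9/4})$.
\end{lem}

\begin{proof}
Condition on the $k_j$ with $j\ne i$. Along a line parallel to $v_i$, the conditional density is a multiple of a translate of
\[
h(t)=\sum_ke^{-\lambda_i|k|-(t-k)^2/2}.
\]
Taking $m$ derivatives multiplies the $k$-th term by at most $C(1+|t-k|)^m$. If $|t-k|\ge8\lambda_i$, this term is at most $Ce^{-(t-k)^2/4}$ times the term of the integer nearest to $t$. Hence $|h^{(m)}|\le C\lambda_i^mh$, which proves \eqref{eq:der}.

In particular $\varrho(z-tv_i)\le\varrho(z)\exp(C|t||v_i|^{3/4})$. Taylor's formula gives, uniformly in $z$,
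\[
\E\varrho(z-\zeta_iv_i)=\varrho(z)+\tfrac12\E\zeta_i^2\,\partial_{v_i}^2\varrho(z)+O_\Lambda(|v_i|^{9/4})\,\varrho(z),
\]
and this is at least $\varrho(z)/2$. So replacing $\zeta_i$ by $\zeta_i'$ changes it by a factor $1+O_\Lambda(|v_i|^{9/4})$. Replace the coordinates one at a time, integrating over the others.
\end{proof}

\begin{prop}\label{prop:blur}
Assume {\rm(R)} and {\rm(L)}, and fix $\Lambda\ge1$. There are a linear map $T$, a random vector $W$, sets $\mathcal N,\mathcal Z\subset\R^N$ and numbers $\delta_n\to0$ with the following properties. For a $\Lambda$-tame vector $\zeta$ independent of $W$, put $\hat\zeta=T\zeta+W$.
\begin{itemize}
\item[(a)] If $\zeta$ and $\zeta'$ have the same variances, the laws of $\hat\zeta$ and $\hat\zeta'$ are within a factor $e^{\delta_np}$ of each other.
\item[(b)] $\Pro(\zeta-\hat\zeta\notin\mathcal N)\le e^{-p/\delta_n}$.
\item[(c)] $\mathcal N-\mathcal N\subset\mathcal Z+\delta_nK$ and $\#\mathcal Z\le e^{\delta_np}$.
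\item[(d)] If $\max|\zeta_i|\le\Lambda$, then $|\E(\zeta_i\mid\hat\zeta)|\le\delta_n$ for all $i$.
\end{itemize}
Consequently, for $\zeta,\zeta'$ as in {\rm(a)} and all $y\in E$ and $t>0$,
\begin{equation}\label{eq:comp}
\Pro(\|\zeta-y\|\le t)\le e^{\delta_np}\Big(\sum_{z\in\mathcal Z}\Pro(\|\zeta'-y-z\|\le t+\delta_n)+2e^{-p/\delta_n}\Big).
\end{equation}
\end{prop}

\begin{proof}
Let $e_i$ be the standard basis. For a level $j$, put
\[
I=\{i:|P_je_i|>2^{-16j}\},\qquad Ta=P_ja_{I^c},\qquad v_i=2^jTe_i .
\]
Since $\sum|P_je_i|^2\le C2^jp$, we have
\[
\#I\le C2^{33j}p,\qquad\max|v_i|\le2^{-15j},\qquad\sum|v_i|^{9/4}\le C2^{-3j/4}p .
\]
For fixed $j$, (L) and (F3) give $\E F(g_I)\to0$. Let $j=j_n\to\infty$ so slowly that this remains true. Write $\bar T=\Id-T$. Then $\bar Tg=g_I+(\Id-P_j)g_{I^c}$, so $\E F(\bar Tg)\le\vartheta$ for some positive $\vartheta\to0$.

Let $W=2^{-j}W_0$, where $W_0$ is constructed in the range of $P_j$ from the nonzero $v_i$. Lemma \ref{lem:lind} gives (a). By \eqref{eq:der}, conditioning on $\hat\zeta$ and on the other coordinates changes the law of a bounded $\zeta_i$ by a density $1+O_\Lambda(|v_i|^{3/4})$. This gives (d).

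Call a sequence of sets \emph{thin} if it is covered by $e^{o(p)}$ translates of $o(1)K$. Sums and differences of thin sets are thin, and $\{F\le o(1)\}$ is thin by Lemma \ref{lem:dim}(a). Call a probability \emph{tiny} if its logarithm, divided by $p$, tends to $-\infty$. For (b) and (c) it suffices to show that $\bar T\zeta$ and $W$ lie in thin sets, not depending on the law of $\zeta$, except with uniformly tiny probability.

Consider first $\bar T\zeta$. Let $D=\{a:F(\bar Ta)\le6\Lambda\vartheta\}$. In the bounded case, symmetrization and the contraction principle give $\E F(\bar T\zeta)\le3\Lambda\vartheta$, so $\Pro(\zeta\in D)\ge1/2$. By (F5), $\zeta\in D+\sqrt{p/\vartheta}\,B_2$ except with tiny probability. In the other tame case the same holds conditionally on $\sigma$, by (F1) and Gaussian isoperimetry.

The set $\bar TD$ is thin. Apply (F4) to the seminorm $F(\bar T\,\cdot)$, with $u=2\vartheta$ and $t=\vartheta^{1/4}$. It shows that $\sqrt{p/\vartheta}\,\bar TB_2$ is covered by $2e^{8\sqrt\vartheta p}$ translates of $\{F\le\vartheta^{1/4}\}$. So this set is thin too.

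Consider now $W$. Except with tiny probability, $|g'|\le C\sqrt{2^jp}$, and then $F(2^{-j}g')=o(1)$. For the discrete part put $\ell(k)=\sum\lambda_i|k_i|$. For each fixed $u>0$,
\[
\sum_ke^{-u\ell(k)}\le\exp\Big(C_u\sum\lambda_i^{-9}\Big)=e^{o(p)}.
\]
The vector $k$ has probability at most $e^{-\ell(k)}$. Thus, for fixed $A$, we have $\Pro(\ell>Ap)\le e^{-Ap/2+o(p)}$ and $\#\{\ell\le Ap\}=e^{o(p)}$. Letting $A\to\infty$ slowly completes the proof of (b) and (c).

For \eqref{eq:comp}, pass from $\zeta$ to $\hat\zeta$ by (b), then to $\hat\zeta'$ by (a), then to $\zeta'$ by (b), and use (c).
\end{proof}

\subsection{Balls with arbitrary centers}

Every centered law is a mixture of centered laws on sets $\{l,r\}$, where $l<0<r$ or $l=r=0$ \cite[Lemma 14.4]{Kal}. We may therefore realize $\xi$ through i.i.d.\ triples $(l_i,r_i,\xi_i)$. Given $\Lambda$, let $J$ be the set of indices for which either $-l_i,r_i\in[1/\Lambda,\Lambda]$ or $l_i=r_i=0$. Put
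\begin{equation}\label{eq:split}
\xi'=\xi_J,\qquad\xi''=\xi_{J^c},\qquad\bar\sigma^2=\E(\xi_1^2\mid1\in J).
\end{equation}
The coordinates of $\xi''$ are i.i.d.\ and centered. Given $(J,\xi'')$, the vector $\xi'$ is $\Lambda$-tame, with the same variances as $\bar\sigma g_J$. As $\Lambda\to\infty$, we have $\Pro(1\in J)\to1$ and $\bar\sigma\to1$. Also $\E|\xi_1''|^s\to0$ whenever $\E|\xi_1|^s<\infty$.

\begin{proof}[Proof of Theorem \ref{thm:A}]
\emph{Upper bound.} Let $\iota_i$ be the indicator of $|\xi_i|\le\Lambda$. Let $\pi=\E\iota_1$, and let $\sigma_0^2$ be the variance of $\xi_1$ given $\iota_1=1$. Condition on $\iota$ and on the $\xi_i$ with $\iota_i=0$. Then $\xi$ is a constant vector plus a $2\Lambda$-tame vector with variances $\sigma_0^2\iota_i$. Apply \eqref{eq:comp} and (F1), and average. Uniformly in $y$, this gives
\[
\Pro(\|\xi-y\|\le1)\le e^{o(p)}\Big(\Pro(\sigma_0\|\iota g\|\le1+\delta_n)+e^{-p/\delta_n}\Big).
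\]
The vector $\iota g$ is tame with variances $\pi$. A second application of \eqref{eq:comp} and (F1) bounds the right side by
\[
\exp\Big(-\phi\Big(\frac{1+o(1)}{\sigma_0\sqrt\pi}\Big)+o(p)\Big).
\]
Since $\sigma_0^2\pi\to1$ as $\Lambda\to\infty$, the bound follows from \eqref{eq:lip}.

\emph{Lower bound.} Fix a small $\delta>0$, put $s=\max(q,2)$, and use \eqref{eq:split} with $\Lambda$ large. Let $\tilde\xi''$ be an independent copy of $\xi''$. The coordinates of $\xi''-\tilde\xi''$ are symmetric and vanish with probability at least $1/2$. So this vector has the law of $a\chi$, where the $a_i\ge0$ are i.i.d., independent of $\chi$, and
\[
\E a_1^s=2\E|\xi_1''-\tilde\xi_1''|^s .
\]
This moment is as small as we wish. By Markov's inequality and Lemma \ref{lem:weights}, $\Pro(\|\xi''-\tilde\xi''\|\le\delta)\ge e^{-\delta p}$ for large $n$. Hence $\Pro(\|\xi''-y\|\le\delta)\ge e^{-\delta p}$ for some $y$.

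Put $t=1-2\delta$. Apply \eqref{eq:comp} conditionally, with $\zeta=\bar\sigma g_J$ and $\zeta'=\xi'$. Since $\phi_J\le\phi$, we get
\[
\sum_{z\in\mathcal Z}\Pro(\|\xi'-z\|\le t+\delta_n\mid J,\xi'')\ge e^{-\phi(t/\bar\sigma)-o(p)},
\]
uniformly in $(J,\xi'')$. Therefore $\Pro(\|\xi-y-z\|\le1)\ge e^{-\phi(t/\bar\sigma)-\delta p-o(p)}$ for some $z\in\mathcal Z$. Conclude by \eqref{eq:lip}.
\end{proof}

\subsection{Centered balls}

The first lemma is the rounding argument of Lov\'asz, Spencer and Vesztergombi \cite{LSV}, with random signs.

\begin{lem}\label{lem:round}
Let $z$ belong to a box $\prod[l_i,r_i]$ whose sides have length at most $L$. There is a random corner $Y$ with $\E Y=z$ and $\|Y-z\|_*\le Lb_*$.
\end{lem}

\begin{proof}
Suppose that all the ratios $(z_i-l_i)/(r_i-l_i)$ are multiples of $2^{-k}$. Move the coordinates with an odd multiple by $\pm2^{-k}(r_i-l_i)$. The signs can be chosen so that the displacement has seminorm at most $2^{-k}Lb_*$. Reverse all of them with probability $1/2$. Repeat with $k-1,\dots,1$. The general case follows by compactness.
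\end{proof}

The next proof uses the partial coloring method \cite{Sp,Gi}, and keeps track of probabilities.

\begin{lem}\label{lem:small}
Assume {\rm(R)}, and let $q>\max(2,\alpha)$ and $\delta>0$. There are $\tau>0$ and $p_0$, depending only on $\delta,q,C_0,\alpha,\beta$, with the following property. If $p\ge p_0$ and the $y_i$ are independent and centered, with $|y_i|\le M$ and $\E|y_i|^q\le\tau$, then
\[
\Pro\big(y\in\mathcal B(\delta,2Mb_*)\big)\ge e^{-\delta p}.
\]
\end{lem}

\begin{proof}
Fix $s$ with $\max(2,\alpha)<s<q$. Put $\gamma=s/q$, and take $w$ from Lemma \ref{lem:weights}. Write the law of each $y_i$ as a mixture of centered laws on pairs $\{l_i,r_i\}$, and put $L_i=r_i-l_i\le2M$.

For $z$ in the box $\prod[l_i,r_i]$, let $d_i$ be the distance from $z_i$ to the nearer endpoint. The \emph{independent rounding} of $z$ is the random corner $Y$ with independent coordinates and mean $z$. A direct computation gives
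\begin{equation}\label{eq:twopoint}
2^{-q}L_i^{q-1}d_i\le\E|Y_i-z_i|^q\le L_i^{q-1}d_i .
\end{equation}
Put $u_i(z)=w_i(L_i^{q-1}d_i)^\gamma$, so that $w_id_i^s\le u_i(z)$. By \eqref{eq:twopoint} and the inequalities of Jensen and Markov, with probability at least $1/2$ the pairs satisfy
\[
\sum u_i(0)\le\tau_0:=2(2^q\tau)^\gamma .
\]
Fix such pairs. We may assume $\tau_0\le1$.

Let $\rho_0=(2+2^\gamma)/4<\rho<1$ and $\tau_j=\rho^j\tau_0$. Let $k_j=C(\tau_j^cp+1)\ge1$ be the exponent in \eqref{eq:weights}. Start from $z=0$ and an empty set $S$ of frozen indices. At step $j$, assuming $\sum_{i\notin S}u_i(z)\le\tau_j$, do the following.
\begin{itemize}
\item Add to $S$ every index with $u_i(z)>\tau_j/(C_1k_j)$. At most $C_1k_j$ indices are added.
\item For $i\notin S$, replace $z_i$ by $z_i+d_i\chi_i$, using a new copy of $\chi$.
\end{itemize}
By Lemma \ref{lem:weights}, the displacement has seminorm at most $C\tau_j^c$ with probability at least $e^{-k_j}$.

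Each unfrozen $u_i$ is multiplied by at most $0$, $1$ or $2^\gamma$, with probabilities $\frac14,\frac12,\frac14$. By Hoeffding's inequality, the new sum exceeds $\tau_{j+1}$ with probability at most $\exp(-(\rho-\rho_0)^2C_1k_j/2)$. For a suitable $C_1$ this is at most $e^{-k_j}/2$. So both requirements are met with probability at least $e^{-k_j}/2$, and we then call the step successful.

Stop at the first failure, or after $m=\lceil C_2\log p\rceil$ steps. Let $Y$ be the independent rounding of the final $z$. Every function of $z$ that is affine in each coordinate is a martingale along this procedure. Hence $Y$ has the law of $y$ given the pairs.

Suppose that all steps were successful. Then $\|z\|\le C\tau_0^c$ and $\#S\le C_1\sum_{j<m}k_j$. Symmetrization, the last claim of Lemma \ref{lem:weights} and \eqref{eq:twopoint} give
\[
\E\|(Y-z)_{S^c}\|\le Cp^C\tau_m^{1/s}.
\]
For large $C_2$, we thus have $\|(Y-z)_{S^c}\|\le\delta/2$ with probability at least $1/2$.

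Apply Lemma \ref{lem:round} to the coordinates in $S$. Its random corner has the same marginals as $Y_S$. So the logarithm of the probability that $Y_S$ assigns to this corner has mean at least $-\#S\log2$. Consequently $\|(Y-z)_S\|_*\le2Mb_*$ with probability at least $2^{-\#S}$, independently of $Y_{S^c}$.

Altogether, $y\in\mathcal B(C\tau_0^c+\delta/2,2Mb_*)$ with probability at least $\exp(-C\tau_0^cp-C\log p-C)$. Choose $\tau$ small and $p_0$ large.
\end{proof}

We now remove the center for two-valued variables. The sequential coupling in Step 2 is Marton's \cite{Mar}. Its use for convexity of entropy on product spaces goes back to \cite{GRST}. We write $D(\cdot\,|\,\cdot)$ for relative entropy.

\begin{prop}\label{prop:two}
Assume {\rm(R)} and {\rm(L)}, and fix $\Lambda\ge1$ and $A,\delta>0$. The following holds for all large $n$. Let $\zeta$ have independent centered coordinates. Suppose that each is either zero or takes two values $l_i,r_i$ with $-l_i,r_i\in[1/\Lambda,\Lambda]$, and put $\sigma_i^2=\E\zeta_i^2$. If $0<t\le1$ and $\psi:=-\log\Pro(\|\sigma g\|\le t)\le Ap$, then
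\[
\Pro\big(\zeta\in\mathcal B(t+\delta,8\Lambda b_*)\big)\ge e^{-\psi-\delta p}.
\]
\end{prop}

\begin{proof}
Let $\mu=\bigotimes\mu_i$ be the law of $\zeta$. The zero coordinates stay zero throughout, and we omit them from all sums. Constants may depend on $\Lambda$ and $A$.

Let $\Psi_i(x)$ be the relative entropy, with respect to $\mu_i$, of the law on $\{l_i,r_i\}$ with mean $x$. The function $\Psi_i$ is convex. Moreover $\Psi_i(x)/x^2$ extends to a positive continuous function on the compact set of admissible triples $(x,l_i,r_i)$. Hence $\Psi_i(x)\asymp x^2$, and for every $\kappa>0$,
\begin{equation}\label{eq:tri}
\Psi_i(x')\le(1+\kappa)\Psi_i(x)+C_\kappa(x'-x)^2 .
\end{equation}
Indeed, use uniform continuity when $|x'-x|$ is a small multiple of $|x|$, and use $\Psi_i(x')\le Cx'^2$ otherwise.

\emph{Step 1: a random center.} Let $(U,Y)$ have the law of $(\sigma g,\widehat{\sigma g})$ conditioned on $\|\sigma g\|\le t$. Then $\E U=0$. Given $(U,Y)$, draw $V$ from the conditional law of $\zeta$ given $\hat\zeta=Y$.

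By Proposition \ref{prop:blur}(a), the law of $(V,Y)$ is at most $e^{\psi+\delta_np}$ times that of $(\zeta,\hat\zeta)$. By (b), the vector $V-U=(V-Y)-(U-Y)$ lies in $\mathcal N-\mathcal N$ with probability $1-o(1)$. By (d), $\max|\E V_i|\le\delta_n$.

Condition on the event $V-U\in\mathcal N-\mathcal N$, and choose $Z\in\mathcal Z$ with $\|V-U-Z\|\le\delta_n$. Since $\|U\|\le1$, we still have $\|\E U\|=o(1)$. Writing $m=\E V$, we obtain
\begin{equation}\label{eq:VZ}
\|V-Z\|\le t+o(1),\qquad\|m-\E Z\|=o(1),\qquad\max|m_i|=o(1).
\end{equation}
Put $d_i=\E(V_i\mid Z,V_{<i})$. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
\sum\E\Psi_i(d_i)\le D(\operatorname{Law}(V)\,|\,\mu)+\log\#\mathcal Z\le\psi+o(p).
\end{equation}

\emph{Step 2: averaging over the center.} We rebuild the pair $(V,Z)$. Take $\zeta^0$ with law $\mu$, independent of $Z$. For $i=1,2,\dots$, generate $V_i$ from $\zeta_i^0$ using the maximal coupling of $\mu_i$ with the law of mean $d_i$, and new independent randomness. The pair $(V,Z)$ keeps its law. The atoms of $\mu_i$ are bounded below, so
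\[
\Pro(V_i\ne\zeta_i^0\mid Z,V_{<i},\zeta^0)\le C|d_i|.
\]
Put $\bar V=\E(V\mid\zeta^0)$. Since $Z$ is independent of $\zeta^0$, \eqref{eq:VZ} and \eqref{eq:chain} give
\begin{equation}\label{eq:bar}
\|\bar V-m\|\le t+o(1),\qquad\E|\bar V-\zeta^0|^2\le C\sum\E d_i^2\le Cp .
\end{equation}
The coordinate $\bar V_i$ depends only on $\zeta^0_{\le i}$. Put
\[
\bar d_i=\E(\bar V_i\mid\zeta^0_{<i})=\E(d_i\mid\zeta^0_{<i}).
\]
Then $\E\bar d_i=m_i$ and $\E\Psi_i(\bar d_i)\le\E\Psi_i(d_i)$.

\emph{Step 3: recentering.} Fix a small $\theta>0$ and let $z=(1-\theta)(\bar V-m)$. Then $\|z\|\le t+o(1)$, and $z_i\in(1-\theta/2)[l_i,r_i]$ for large $n$. Given $\zeta^0$, let $\zeta^1$ be the independent rounding of $z$. Denote by $P$ the law of $(\zeta^0,\zeta^1)$. Given $(\zeta^0_{<i},\zeta^1_{<i})$, the mean of $\zeta_i^1$ is
\[
\omega_i=(1-\theta)(\bar d_i-m_i),\qquad\text{and}\qquad\E\omega_i=0 .
\]
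By convexity,
\[
\Psi_i(\omega_i)\le\Psi_i((1-\theta)\bar d_i)-(1-\theta)m_i\Psi_i'(\omega_i).
\]
Here $\Psi_i((1-\theta)\bar d_i)\le\Psi_i(\bar d_i)$ and $|\Psi_i'(\omega_i)-\omega_i/\sigma_i^2|\le C_\theta\omega_i^2$. Also $\E\omega_i^2\le C\E\Psi_i(\bar d_i)$. Since $\max|m_i|\to0$, we conclude that
\begin{equation}\label{eq:omega}
\sum\E\Psi_i(\omega_i)\le\psi+o(p).
\end{equation}

\emph{Step 4: the rounding error.} Let $y=\zeta^1-z$ and $I=\{i:|\bar V_i-\zeta^0_i|>\theta\}$. By \eqref{eq:bar}, $\#I\le Cp/\theta^3$ with probability at least $1-\theta$. Fix such a value of $\zeta^0$, and let $\delta'>0$. The $y_i$ are then independent, centered and bounded by $2\Lambda$.

Take $q_1=\alpha+3$. For $i\notin I$, \eqref{eq:twopoint} gives $\E|y_i|^{q_1}\le C|z_i-\zeta_i^0|\le C\theta$. If $\theta$ is small enough in terms of $\delta'$, Lemma \ref{lem:small} gives
\[
\Pro\big(y_{I^c}\in\mathcal B(\delta',4\Lambda b_*)\mid\zeta^0\big)\ge e^{-\delta'p}.
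\]

The same bound holds for $y_I$. To see this, fix a large constant $L$. For large $n$, uniformly in $I$,
\[
\phi_I(u/L)\le p\,(u^{-\alpha-1}+u^{-\beta/2})\quad\text{for all }u>0 .
\]
This follows from (R) for very small and very large $u$, and from (L) on the remaining compact interval. So the seminorm $L\|\cdot\|$ on $\R^I$ satisfies (R) with constants independent of $L$. Apply Lemma \ref{lem:small} to this seminorm and to $y_I/L$.

By independence, $y\in\mathcal B(2\delta',8\Lambda b_*)$ with conditional probability at least $e^{-2\delta'p}$.

\emph{Step 5: conclusion.} Define a law $P'$ as follows. Keep the law of $\zeta^0$. Whenever $\#I\le Cp/\theta^3$, condition $\zeta^1$ on the last event. Then $D(P'\,|\,P)\le2\delta'p$.

Let $\omega_i'$ be the mean of $\zeta_i^1$ under $P'$ given $(\zeta^0_{<i},\zeta^1_{<i})$. The chain rule and Pinsker's inequality give $\sum\E'(\omega_i'-\omega_i)^2\le C\delta'p$. The $\omega_i$ depend only on $\zeta^0$, so \eqref{eq:omega} also holds under $P'$. By \eqref{eq:tri}, the law $\nu$ of $\zeta^1$ under $P'$ satisfies
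\[
D(\nu\,|\,\mu)\le\sum\E'\Psi_i(\omega_i')\le(1+\kappa)\psi+C_\kappa\delta'p+o(p).
\]
If $3\delta'\le\delta$, the set $\mathcal B=\mathcal B(t+\delta,8\Lambda b_*)$ has $\nu(\mathcal B)\ge1-\theta$. Therefore
\[
(1-\theta)\log\frac1{\mu(\mathcal B)}\le D(\nu\,|\,\mu)+\log2 .
\]
Choose $\kappa$, then $\delta'$, then $\theta$ sufficiently small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Fix a small $\delta>0$, put $t=1-2\delta$, and use \eqref{eq:split} with $\Lambda$ large. We first show that, for large $n$,
\begin{equation}\label{eq:big}
\Pro\big(\xi''\in\mathcal B(\delta,2Mb_*)\big)\ge e^{-3\delta p}.
\end{equation}
We may assume that $\xi_1''$ is not identically zero. Multiply its law by the probability density $h$ proportional to $(1+\theta\operatorname{sign}x)\mathbf 1_{\{|x|\le M\}}$, with $\theta$ chosen to make the new law centered. Then $\theta=O(M^{1-q})$ and $h\le2$ for large $n$. Moreover
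\[
\E h(\xi_1'')^2=\frac{1+O(\theta^2)}{\Pro(|\xi_1''|\le M)}=1+O(M^{-q}).
\]
If $\Lambda$ is large, Lemma \ref{lem:small} applies to the new product law. The Cauchy--Schwarz inequality and $NM^{-q}=o(p)$ then give \eqref{eq:big}.

Now condition on $(J,\xi'')$. Let $\sigma_i^2=-l_ir_i$ for $i\in J$, and $\sigma_i=0$ otherwise. Apply Proposition \ref{prop:two} given the pairs, and average over the pairs with index in $J$. For any fixed $A$ and large $n$,
\[
\Pro\big(\xi'\in\mathcal B(t+\delta,8\Lambda b_*)\mid J,\xi''\big)\ge e^{-\delta p}\big(\Pro(\|\sigma g\|\le t\mid J)-e^{-Ap}\big).
\]
Given $J$, the vector $\sigma g$ is tame, with the same variances as $\bar\sigma g_J$. Use \eqref{eq:comp} with $\zeta=\bar\sigma g_J$ and $\zeta'=\sigma g$, and then (F1) conditionally on $\sigma$. This gives, uniformly in $J$,
\[
\Pro(\|\sigma g\|\le t\mid J)\ge e^{-\phi(t/\bar\sigma)-o(p)}.
\]
Take $A$ large and combine these bounds with \eqref{eq:big}. Since $8\Lambda\le M$ eventually,
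\[
\log\Pro\big(\xi\in\mathcal B(1,3Mb_*)\big)\ge-\phi(t/\bar\sigma)-4\delta p-o(p).
\]
Conclude by \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
We may assume $b>0$. Take $\|\cdot\|_*=\|\cdot\|$. To check (L), let $\#I\le Ap$ and $L=t/b\to\infty$. Apply Lemma \ref{lem:round} in the cell of the lattice $L\mathbb Z^I$ that contains a given $a\in\R^I$. The $\ell_1$ norm is linear on this cell, so some $k\in\mathbb Z^I$ satisfies
\[
\|a-Lk\|\le t,\qquad L\sum|k_i|\le\sum|a_i|.
\]
With probability at least $1/2$ we have $\sum_{i\in I}|g_i|\le2Ap$. There are only $e^{o(p)}$ vectors $k\in\mathbb Z^I$ with $\sum|k_i|\le2Ap/L$. So $g_I$ lies in some ball of radius $t$ with probability $e^{-o(p)}$, and (F1) gives (L).

The upper bound now follows from Theorem \ref{thm:A}. For the lower bound, choose $M\to\infty$ with $Mb\to0$ and $NM^{-q}=o(p)$. Apply Theorem \ref{thm:C} with $(1-\delta)\epsilon$ in place of $\epsilon$, and use \eqref{eq:lip}.
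\end{proof}

\section{Examples}\label{sec:ex}

We write $B$ for Brownian motion. Choosing each sign against the current partial sum shows that the seminorm
\begin{equation}\label{eq:star}
\|a\|_*=\max_k|a_1+\dots+a_k|
\end{equation}
has balancing constant $b_*\le1$.

\subsection{Sums of independent random variables}

Let $\Gamma_n$ be the polygonal line with $\Gamma_n(k/n)=n^{-1/2}(\xi_1+\dots+\xi_k)$.

\begin{cor}
Let $\|\cdot\|_E$ be a continuous seminorm on $C[0,1]$. Suppose that $\Phi(\epsilon)=-\log\Pro(\|B\|_E\le\epsilon)$ is regularly varying at zero with negative index. Let $\E|\xi_1|^q<\infty$ for some $q>2$. If $\epsilon_n\to0$ and $n(\epsilon_n\sqrt n)^{-q}=o(\Phi(\epsilon_n))$, then
\[
\log\Pro(\|\Gamma_n\|_E\le\epsilon_n)\sim-\Phi(\epsilon_n).
\]
\end{cor}

For the $L^r$ norms, $1\le r\le\infty$, the last condition is simply $\epsilon_n\sqrt n\to\infty$.

\begin{proof}
Put $p=\Phi(\epsilon_n)$. Comparison with the supremum norm gives $\Phi(\epsilon)\le C\epsilon^{-2}$, so our condition forces $\epsilon_n\sqrt n\to\infty$. Brownian motion is the sum of the Gaussian polygonal line and $n$ independent bridges. Hence $\phi(t)\le\Phi(t\epsilon_n)$. Potter's bounds and the Gaussian tail of $\|B\|_E$ give (R) with some $\alpha<q$. Independence of the bridges also gives
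\[
\Phi(\epsilon_n)\le\phi(1-\delta)+Cn\,e^{-c\delta^2\epsilon_n^2n}=\phi(1-\delta)+o(p).
\]
Thus $\phi(1)\sim p$ by \eqref{eq:lip}. Finally $b\le C/(\epsilon_n\sqrt n)$ by \eqref{eq:star}, and Theorem \ref{thm:B} applies.
\end{proof}

\subsection{Fractional sums}

Let $H\in(0,1)$. Put $c_m=\int_{m-1}^mu^{H-1/2}du$ for $m\ge1$ and $c_m=0$ for $m\le0$. Define
\[
S_k=\sum_{i=1}^kc_{k-i+1}\xi_i,\qquad R_t=\int_0^t(t-u)^{H-1/2}dB_u .
\]
For $H=1/2$, $S$ is the random walk. Let $\|\cdot\|_0$ be the supremum norm, and let $\|\cdot\|_\eta$ be the H\"older seminorm of order $\eta\in(0,H)$. For $S$ these are taken over $\{0,\dots,n\}$. Put $h=H-\eta$. By \cite{LL98,LS}, the limit
\[
\kappa_{H,\eta}=-\lim_{\epsilon\to0}\epsilon^{1/h}\log\Pro\big(\|R|_{[0,1]}\|_\eta\le\epsilon\big)
\]
exists in $(0,\infty)$.

\begin{thm}\label{thm:frac}
Let $0\le\eta<H<1$, $f_n\to\infty$ and $f_n=o(n^h)$. Then
\[
\log\sup_y\Pro(\|S-y\|_\eta\le f_n)\le-(\kappa_{H,\eta}+o(1))\,nf_n^{-1/h}.
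\]
If $\E|\xi_1|^q<\infty$ for some $q>\max(1/h,\,1+2h)$, then
\[
\log\Pro(\|S\|_\eta\le f_n)\sim-\kappa_{H,\eta}\,nf_n^{-1/h}.
\]
\end{thm}

\begin{proof}
Take $\epsilon=f=f_n$ and $p=nf^{-1/h}$. Write $S(a)$ for the sums formed with $a$ in place of $\xi$.

\emph{The Gaussian model.} With $g_i=B_i-B_{i-1}$ we have $S_k(g)=\E(R_k\mid g)$. By (F1) and self-similarity, (R) holds with $\alpha=\beta=1/h$, and $\phi(1)\le(\kappa_{H,\eta}+o(1))p$.

Linear interpolation of $S(g)$ does not change its seminorm. Let $D$ be the difference between $R$ and this interpolation. We have $\E D_k^2\le C\sum m^{2H-3}<\infty$, and $\E(D_t-D_u)^2\le C|t-u|^{2H}$ on each unit interval. So the supremum and the $\eta$-H\"older seminorm of $D$ on $[k,k+1]$ have Gaussian tails, uniformly in $k$. Their maximum over $k$ controls $\|D\|_\eta$. By (F2),
\[
-\log\Pro\big(\|R|_{[0,n]}\|_\eta\le f\big)\le\phi(1-\delta)+Cn\,e^{-c\delta^2f^2}.
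\]
Hence $\phi(1)\sim\kappa_{H,\eta}\,p$.

\emph{Condition {\rm(L)}.} Let $\#I\le Ap$, and choose $j_0$ with $2^{j_0}\asymp f^{1/h}$. Every integer interval is a union of dyadic intervals, at most two of each length. Therefore $\|g_I\|\le t$ as soon as the increment of $S(g_I)$ over each dyadic interval of length $2^j$ is at most
\[
u_j=c\,tf\,2^{j\eta}\,2^{-h|j-j_0|/2}
\]
in absolute value. Let $\sigma_\Delta^2\le C2^{2jH}$ be the variance of the increment over such an interval $\Delta$. By (F2), the cost of these constraints is at most the sum of their separate costs. Each cost is at most $C_r(\sigma_\Delta/u_j)^r$, for any $r>0$.

Use $r=4/h$ for $j<j_0$ and $r=1/(3h)$ for $j\ge j_0$. Then level $j$ costs at most $C_t\,p\,2^{-|j-j_0|/2}$. It remains to show that a level with $j-j_0$ fixed costs $o(p)$.

A single index contributes at most $C2^{j(2H-1)_+}$ to $\sum_\Delta\sigma_\Delta^2$. For $H\le1/2$ this holds because $(c_m)$ has bounded variation. For $H>1/2$ it follows from $c_m\le m^{H-1/2}$ and $c_{m+1}-c_m\le Cm^{H-3/2}$. Since $u_j\asymp2^{jH}$, the choice $r=2$ gives a cost $O(p\,2^{j(2H-1)_+-2jH})=o(p)$. This proves (L), and Theorem \ref{thm:A} gives the upper bound.

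\emph{Lower bound for $h\le1/2$.} The coefficients of an increment $S_k-S_l$ have total variation at most $C(k-l)^{(H-1/2)_+}$. Summation by parts gives, with the seminorm \eqref{eq:star},
\begin{equation}\label{eq:abel}
|S_k(a)-S_l(a)|\le C(k-l)^{(H-1/2)_+}\|a\|_* .
\end{equation}
Thus $b\le C/f$. Since $q>1/h\ge2$, Theorem \ref{thm:B} applies.

\emph{Lower bound for $h>1/2$.} We correct the rounding error with a few reserved variables, as in second order sigma--delta quantization \cite{DD}. Fix $\Lambda$ such that $\xi_1$ and $-\xi_1$ each belong to $[1/\Lambda,\Lambda]$ with probability at least $c_0>0$. Fix $q'\in(1+2h,q)$ and put
\[
M=f^{1/(hq')},\qquad m=\lceil10\Lambda M\rceil,\qquad L=\lceil Mf^{1/h}\log f\rceil .
\]
Cut $\{1,\dots,n\}$ into blocks of length $L$. Let $I$ consist of the first $m$ indices of each complete block. Then $\#I=o(p)$ and $nM^{-q}=o(p)$.

Apply Theorem \ref{thm:C} to the indices outside $I$, with the seminorm \eqref{eq:star}. With probability at least $e^{-\phi(1)-o(p)}$,
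\[
\xi_{I^c}=u+a,\qquad\|S(u)\|_\eta\le f,\qquad\|a\|_*\le3M .
\]
Fix such a value of $\xi_{I^c}$. Let $Z'_k$ and $Z_k$ be the partial sums of $\xi_I$ and of $a+\xi_I$. Put $Y_j=L^{-1}\sum_{k\le jL}Z_k$.

At each reserved index in block $j+1$, require $\xi_i$ to move $Z'$ towards $-Y_j$, by a step of size in $[1/\Lambda,\Lambda]$. All these requirements are met with probability at least $c_0^{\#I}=e^{-o(p)}$. We claim that then $|Y_j|\le4M$ and $|Z'_k|\le5M$ throughout. Indeed, if this holds up to the start of block $j+1$, then $Z'$ stays in $[-5M,5M]$ and is within $\Lambda$ of $-Y_j$ after $m$ steps. So
\[
|Y_{j+1}|\le3M+\Lambda+10Mm/L\le4M
\]
for large $n$. It follows that $|Z_k|\le8M$ and $|Z_1+\dots+Z_k|\le12ML$ for all $k\le n$.

We have $S_k(a+\xi_I)=\sum_{0\le l<k}(c_{l+1}-c_l)Z_{k-l}$. The coefficients here are $O((l+1)^{H-3/2})$, and their differences are $O((l+1)^{H-5/2})$. Estimate the terms with $l\le L$ directly, and the others by summation by parts. This gives $|S_k(a+\xi_I)|\le CML^{H-1/2}$. Using also \eqref{eq:abel} for $k-l\le L$, we obtain
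\[
\|S(a+\xi_I)\|_\eta\le CML^{h-1/2}=o(f),
\]
because $q'>1+2h$. Thus $\|S\|_\eta\le(1+o(1))f$ with probability at least $e^{-\phi(1)-o(p)}$. Replace $f$ by $(1-\delta)f$ and let $\delta\to0$.
\end{proof}

\begin{rmk}
For $h<1/2$ the threshold $1/h$ cannot be lowered. Let $\xi_1$ be symmetric with tails of order $x^{-q_0}$, where $2<q_0<1/h$. Given the past, the constraint confines $\xi_k$ to an interval of length $Cf_n$. Hence
\[
\sup_y\Pro(\|S-y\|_\eta\le f_n)\le\exp(-cnf_n^{-q_0}),
\]
and $nf_n^{-q_0}$ is of larger order than $p$. This also shows that $\alpha$ cannot be lowered in Theorems \ref{thm:A} and \ref{thm:B} in general.

We do not claim that the threshold $1+2h$ is optimal. Our lower bounds also exclude the borderline case $q=\alpha$, which \cite{Mog} covers for the random walk in the supremum norm.
\end{rmk}

\subsection{Multiparameter sums}

Let $d\ge2$. Index the variables by $\{1,\dots,n\}^d$, and put $S_k=\sum_{i\le k}\xi_i$ with the coordinatewise order. Let $\mathbf B$ be the Brownian sheet on $[0,1]^d$.

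\begin{cor}
Let $\E|\xi_1|^q<\infty$ for some $q>2$, and let $\sqrt{(\log n)/n}\ll\epsilon_n\ll1$. Then
\[
\log\Pro\Big(\max_k|S_k|\le\epsilon_nn^{d/2}\Big)=\log\Pro(\|\mathbf B\|_\infty\le\epsilon_n)+o\big(\epsilon_n^{-2}|\log\epsilon_n|^{2d-1}\big).
\]
\end{cor}

For $d=2$ the main term has order $\epsilon_n^{-2}|\log\epsilon_n|^3$ by \cite{T94}, so the two logarithms are equivalent. For the order of the main term when $d\ge3$, see the recent preprint \cite{BNU}.

\begin{proof}
Put $p=\epsilon_n^{-2}|\log\epsilon_n|^{2d-1}$. By \cite{DKLL},
\[
-\log\Pro(\|\mathbf B\|_\infty\le\epsilon)\le C\epsilon^{-2}\log^{2d-1}(e+1/\epsilon).
\]
This gives (R) with $\beta=2$ and any $\alpha\in(2,q)$. The largest oscillation of $\mathbf B$ on a grid cell has mean $O(\sqrt{(\log n)/n})=o(\epsilon_n)$. By (F2) and \eqref{eq:lip}, $\phi(1)=-\log\Pro(\|\mathbf B\|_\infty\le\epsilon_n)+o(p)$.

We bound $b$ by the dyadic factorization used in \cite{MNT}. Each grid point lies in at most $\ell=(1+\log_2n)^d$ dyadic boxes. Each set $\{i\le k\}$ is a disjoint union of at most $\ell$ such boxes. Banaszczyk's theorem \cite{Ban} states that vectors of Euclidean norm at most $1/5$ can be signed so that their sum lies in any given symmetric closed convex set of Gaussian measure at least $1/2$.

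Apply it to the weighted incidence vectors of the points, divided by $5\sqrt\ell$. As the convex set, take the one on which each of the $n^d$ sums over the decompositions is at most $C\sqrt{\ell\log n}$ in absolute value. This gives
\[
b\le C\ell\sqrt{\log n}/(\epsilon_nn^{d/2}).
\]
Since $\epsilon_nn^{d/2}\ge\sqrt n$ for large $n$, we have $b\to0$ and $n^db^q=o(p)$. Theorem \ref{thm:B} applies.
\end{proof}

\section{Application to processes with a dependent drift}\label{sec:drift}

The main inequality of \cite{AV} allows a drift that depends on the noise in an arbitrary way. Since Theorem \ref{thm:A} is uniform in the center, it gives such an inequality with the Gaussian constant.

\begin{cor}\label{cor:drift}
Assume {\rm(R)} and {\rm(L)}. Let $\mathcal A\subset E$ be measurable sets which, for each $\delta>0$, can be covered by $e^{o(p)}$ balls of radius $\delta\epsilon$. Then, for any random element $Y$ of $E$,
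\[
\Pro\Big(\Big\|\sum\xi_ix_i+Y\Big\|_E\le\epsilon\Big)\le e^{-\phi(1)+o(p)}+\Pro(Y\notin\mathcal A).
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:A} with radius $(1+\delta)\epsilon$, and sum over the centers of the covering. Then let $\delta\to0$ in \eqref{eq:lip}.
\end{proof}

For example, let $S$ be the fractional sums of Theorem \ref{thm:frac}, with only a finite variance assumed. Let $1\ll f_n\ll n^H$ and $\lambda_n=o(f_n^{1-1/H})$. The $\lambda_n$-Lipschitz paths on $[0,n]$ that start at zero can be covered by $\exp(C+Cn\lambda_n/(\delta f_n))=e^{o(p)}$ uniform balls of radius $\delta f_n$. Hence, for every $H\in(0,1)$ and arbitrary random variables $a_i$,
\[
\Pro\Big(\max_{k\le n}\Big|S_k+\sum_{i\le k}a_i\Big|\le f_n\Big)\le\exp\Big(-(\kappa_{H,0}+o(1))\frac n{f_n^{1/H}}\Big)+\Pro\Big(\max_{i\le n}|a_i|>\lambda_n\Big).
\]
Under the moment condition of Theorem \ref{thm:frac}, the case $a=0$ shows that the constant $\kappa_{H,0}$ cannot be improved.

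\end{document}
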